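# RATIONAL LEARNING WITH LIMITED RECALL: FROM NASH TO CORRELATED EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

Bayesian players in a repeated game optimize against beliefs that are compatible with the truth, but retain only part of the history. Suppose that at date $t$ they recall the last $m(t)$ periods. They may never learn to predict. Nevertheless, for any discount factors, the frequencies of play approach the correlated equilibria of the repeated game, where deviations may depend on the history and on the current recommendation. This convergence is guaranteed in probability if and only if $m(t)\to\infty$, and almost surely if and only if $m(t)/\log\log t\to\infty$. If the players are myopic, $m(t)\to\infty$ and $m(t)=o(\sqrt t)$, then every correlated equilibrium of every finite game is the limit for some beliefs with a grain of truth. For two players, or any number of myopic players, who share an arbitrary record of past dates, approximate Nash play at almost all dates is guaranteed if and only if the dates at which something is forgotten have density zero.

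KEYWORDS: Repeated games, rational learning, bounded recall, correlated equilibrium, merging of opinions.

## 1. INTRODUCTION

KALAI AND LEHRER (1993a) showed that equilibrium can emerge from individual optimization. If every player best responds to a belief with respect to which the true play is absolutely continuous, then forecasts become accurate and play approaches Nash equilibrium. Their argument rests on the merging theorem of Blackwell and Dubins (1962), and hence on information that only grows. A player must be able to consult every past action forever. People, institutions with finite archives, and programs with finite context windows cannot do so. This paper determines what becomes of rational learning when observations are lost.

Much of the later literature examines the compatibility assumption (Nachbar (1997), Foster and Young (2001), Noguchi (2015), Wyeth et al. (2025)) or the strength of the conclusion (Levy (2015)), while keeping perfect recall. Kalai and Lehrer themselves expected bounded forms of learning to lead to correlated equilibrium. They cite a 1992 manuscript to that effect, which we know only through their mention of it. In Nyarko (1994) and Kalai and Lehrer (1995), correlation among Bayesian learners comes from private types or signals. Here it arises even when all players have the same information.

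Our message is that rational learning has two parts, which make very different demands on memory.

1. *Learning to act consistently needs very little memory.* If most observations are eventually kept for a long time, the frequencies of play approach the set of correlated equilibria. For a sliding window of length $m(t)$, the exact condition is $m(t)\to\infty$ for convergence in probability, and $m(t)/\log\log t\to\infty$ for almost sure convergence. Sufficiency holds for any number of players and any discount factors.

2. *Nothing sharper than correlated equilibrium can be promised.* Let the players be myopic and share a window with $m(t)\to\infty$ and $m(t)=o(\sqrt t)$. Then every correlated equilibrium of every finite game can be the limit. The true strategies are independent, and each player's prior gives them a positive weight that does not depend on the window.

3. *Learning to predict depends on how often one forgets.* Consider two players, or any number of myopic players, with a common record. Approximate Nash play at almost all dates is guaranteed exactly when erasures occur on a set of dates of density zero. The amount erased is irrelevant. Players who occasionally lose everything reach Nash equilibrium, while players who lose one old observation in most periods need not.

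Two features of the model should be stated at the outset. For patient players, correlated equilibrium is meant in the sense used for Markov games by Jin et al. (2021): a deviation may depend on past play and on the current recommendation, but not on recommendations disobeyed earlier. For myopic players this is the notion of Aumann (1974). Also, a player may believe that his opponents are correlated. This freedom is vacuous with two players. With myopic players and perfect recall it does not disturb convergence to Nash equilibrium.

Several results on non-Bayesian learning are close in spirit. Calibration and regret matching lead to correlated equilibrium (Foster and Vohra (1997), Hart and Mas-Colell (2000)), and Foster and Vohra prove a converse for generic games. Specially designed finite-recall rules reach approximate Nash equilibrium (Hart and Mas-Colell (2006), Foster and Hart (2018)). Lehrer and Solan (2009) control regret with bounded memory, while Zapechelnyuk (2008) shows that natural sliding-window rules can fail to do so. Peretz (2013) and Bavly and Neyman (2014) show that correlation can be concealed from a player with bounded recall. Those papers study particular rules or construct particular strategies. Our sufficient conditions cover all compatible priors.

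The proof of convergence to correlated equilibrium cannot use merging, because merging fails. We show instead that, under his own belief, a player is exponentially unlikely to violate his incentive constraints over a block of time that he can remember in full. Absolute continuity then carries this over to the truth. The last step is familiar from the study of calibration (Dawid (1982), Kalai, Lehrer, and Smorodinsky (1999)).

Section 2 gives examples. Sections 3 and 4 contain the model and the results. Sections 5–8 contain the proofs, and Section 9 discusses their scope.

## 2. EXAMPLES AND ELABORATION

**Example 2.1:** *Chicken with a Sliding Window*

Two myopic players choose to yield ($Y$) or insist ($I$), with the following payoffs from Aumann (1974).

| | $Y$ | $I$ |
|---|---|---|
| $Y$ | 6, 6 | 2, 7 |
| $I$ | 7, 2 | 0, 0 |

Let $\pi$ be uniform on $YY$, $YI$ and $IY$. It is a correlated equilibrium whose total payoff exceeds that of every Nash equilibrium.

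Both players recall $m$ periods. Suppose for now that the first $m$ profiles are independent draws from $\pi$, and that afterwards each player repeats his own action of $m$ periods ago. Player 1 gives probability $w\le 1/3$ to this true description of his opponent. His remaining probability goes to a rival theory. According to it, she looks at *his* action of $m$ periods ago, yields if he insisted, and tosses a fair coin if he yielded. Player 2 has the symmetric belief.

Under either theory the last $m$ profiles are independent draws from $\pi$. The posterior probability of the truth therefore stays at $w$. When player 1 is due to insist, he is sure that she will yield. When he is due to yield, he expects her to yield with probability at most $(1+w)/2\le 2/3$. In both cases his action is optimal.

Evidence for the true theory keeps arriving, but each piece consists of two observations $m$ periods apart, and the first is erased as the second is recorded. Section 6 shows how rational players can themselves produce the draws from $\pi$.

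**Example 2.2:** *Forgetting More Can Help*

Let the capacity $m(t)$ tend to infinity, with $m(t)=o(t)$. Compare two ways of managing it. The first drops the oldest observation whenever the record is full. The second wipes the whole record whenever it is full. At every date the second record is contained in the first. Yet two players who use the second must play close to Nash equilibrium at almost all dates (Theorem 3), while those who use the first need not (Theorem 4).

**Example 2.3:** *A Patient Player Below His Minmax Value*

Players 2 and 3 choose 0 or 1 and are indifferent among all outcomes. Player 1 may pass and get 0, or bet on a digit. A bet pays 1 if both opponents choose that digit, $-2$ if both choose the other digit, and 2 if they differ.

Suppose the opponents mix independently, and let $p\ge q$ be the probabilities of the two kinds of agreement. They differ with probability $1-p-q\ge2\sqrt{pq}\ge 2q$. The better bet then pays at least $1-q\ge 3/4$. So every Nash equilibrium of the repeated game gives player 1 at least $3/4$.

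Take any sliding window with $m(t)=o(t)$. When the window grows, player 2 tosses a fair coin, player 3 chooses 1, and player 1 bets on 1. At all other dates both opponents copy the oldest recorded action of player 2, and player 1 passes. His rival theory is that at these dates the opponents follow a fresh common coin. Both theories give the record the same distribution. By Lemma 5 below, his behavior is optimal, whatever his discount factor, if the true theory has a small enough positive weight. His long-run average payoff is 0.

## 3. THE MODEL AND ASSUMPTIONS

### 3.1. *The Repeated Game*

There are $n\ge2$ players with finite action sets $\Sigma_i$, payoffs $u_i$ on $\Sigma=\prod_i\Sigma_i$, and discount factors $\lambda_i\in[0,1)$. A player is *myopic* if $\lambda_i=0$. A *path* is a sequence $z=(z_0,z_1,\dots)$ in $\Sigma$. We write $h_t=(z_0,\dots,z_{t-1})$, $\theta^tz=(z_t,z_{t+1},\dots)$, and

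$$U_i(z)=(1-\lambda_i)\sum_{t\ge0}\lambda_i^t u_i(z_t).$$

Let $H$ be the set of finite histories. A *strategy* is a map $f_i:H\to\Delta(\Sigma_i)$.

For a distribution $P$ on paths, let $P_l$ be its marginal on the first $l$ dates, and put

$$d(P,Q)=\sum_{l\ge1}2^{-l}\|P_l-Q_l\|_1 .$$

This metrizes weak convergence, and makes the set of distributions compact. It corresponds to the $(\varepsilon,l)$-closeness of Kalai and Lehrer (1993a, Section 7.1).

### 3.2. *Records*

A *record system* is a sequence of sets of dates with $M_0=\emptyset$ and $M_{t+1}\subseteq M_t\cup\{t\}$. The *record* at date $t$ is $r_t=(z_s)_{s\in M_t}$.

We call $t$ an *erasure date* if $M_{t+1}\ne M_t\cup\{t\}$. The *lifetime* $\ell(s)$ of date $s$ is the number of $t$ with $s\in M_t$. The system is *durable* if, for every $L$, the set $\{s:\ell(s)<L\}$ has density zero.

A *window* is a record system $M_t=\{t-m(t),\dots,t-1\}$, where $m(0)=0$, $m(1)=1$, and $m(t+1)-m(t)\in\{0,1\}$. Both $m(t)$ and $t-m(t)$ are then nondecreasing. A window is durable if and only if $m(t)\to\infty$. It has $T-m(T)$ erasure dates before $T$.

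Each player has a record system. His strategy is *admissible* if $f_i(h_t)$ depends only on $t$ and on his record at $t$.

### 3.3. *Behavior and Beliefs*

A *belief* of player $i$ is a map $g^i:H\to\Delta(\Sigma_{-i})$. By Kuhn's theorem, any prior over the opponents' strategy profiles is equivalent to such a map. Let $\mu$ be the distribution on paths induced by the true profile $f$, and let $\nu_i$ be the one induced by $(f_i,g^i)$.

DEFINITION 1: The collection $(f,g^1,\dots,g^n)$ is a *rational learning process* if, for every $i$:

(i) $f_i$ is admissible;

(ii) for every $t$, $f_i$ maximizes the expectation of $U_i(\theta^tz)$ against $g^i$ among admissible strategies that agree with $f_i$ before date $t$;

(iii) $\mu\ll\nu_i$.

It has a *grain of truth* $w>0$ if $\nu_i\ge w\mu$ for every $i$.

For $\lambda_i>0$, condition (ii) says that $f_i$ is a best admissible response. For $\lambda_i=0$, it says that the player best replies to the forecast obtained by conditioning $\nu_i$ on his record. With perfect recall, positive discount factors and product beliefs, these are the assumptions of Kalai and Lehrer.

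### 3.4. *Equilibria*

A pure strategy profile is a map $s:H\to\Sigma$. Think of $s_i(h)$ as a recommendation to player $i$. A *deviation rule* for $i$ is a map $\delta:H\times\Sigma_i\to\Sigma_i$. A player who uses it plays $\delta(h,s_i(h))$ after $h$.

DEFINITION 2: A distribution $\sigma$ over pure strategy profiles is a *correlated equilibrium* if no player $i$ can raise the expectation of $U_i$ by a deviation rule. The set of path distributions induced by correlated equilibria is $\mathcal C$.

For myopic players, $P\in\mathcal C$ if and only if $P_1$ is a correlated equilibrium of the stage game.

DEFINITION 3: A path distribution $P$ is a *subjective equilibrium outcome* if there are a profile $f$ and beliefs $g^i$ such that $f$ and every pair $(f_i,g^i)$ induce $P$, and each $f_i$ is a best response to $g^i$ among all strategies. The set of these distributions is $\mathcal S$.

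*If $n=2$, or if all players are myopic, then $\mathcal S$ is exactly the set of Nash equilibrium outcomes.* Nash outcomes clearly belong to $\mathcal S$. Conversely, when $n=2$ the pair $(g^2,g^1)$ is a strategy profile that agrees with $f$ on every history of positive probability. It induces $P$, so each of its components is a best response to the other. For myopic players only date 0 matters, and the beliefs about that date are correct.

With three or more patient players, Definition 3 also allows the opponents' threats to be correlated off the path.

## 4. STATEMENT OF THE MAIN RESULTS

Let $e_T$ be the distribution that gives mass $1/T$ to each of $z,\theta z,\dots,\theta^{T-1}z$. Its first marginal is the empirical distribution of action profiles. Its longer marginals are the frequencies of patterns of consecutive profiles.

THEOREM 1: *Consider a rational learning process in any game, with any discount factors. The players' record systems may differ.*

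(a) *If every record system is durable, then $d(e_T,\mathcal C)\to0$ in $\mu$-probability.*

(b) *If every player has a window with $m_i(t)/\log\log t\to\infty$, then $d(e_T,\mathcal C)\to0$ $\mu$-almost surely.*

(c) *If every player has a window whose length is eventually at least $m$, and there is a grain of truth $w$, then for every $\varepsilon>0$*

$$\limsup_{T\to\infty}\ \mu\big(d(e_T,\mathcal C)\ge\varepsilon\big)\le Ae^{-cm}/w,$$

*where $A,c>0$ depend only on $\varepsilon$, the game and the discount factors.*

For myopic players, the set of limiting frequencies cannot be reduced in any game.

THEOREM 2: *Let the players be myopic, and let $\pi$ be a correlated equilibrium of the stage game. There is $w>0$, depending only on the game and $\pi$, with the following property. For every common window with $m(t)\to\infty$ and $m(t)=o(\sqrt t)$, there is a rational learning process in which each prior gives probability at least $w$ to the opponents' true strategies, and the empirical distribution of action profiles converges to $\pi$ almost surely.*

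Let $\mu^t$ denote the true conditional distribution of $\theta^tz$ given $h_t$.

THEOREM 3: *Suppose the players share a record system whose erasure dates have density zero. Then in every rational learning process*

$$\frac1T\sum_{t<T}E_\mu\, d(\mu^t,\mathcal S)\to0. \tag{1}$$

*In particular, with two players or with myopic players, (1) holds with the set of Nash equilibrium outcomes in place of $\mathcal S$.*

The conditions on memory are necessary, and one game shows this.

THEOREM 4: *There is a $2\times2$ game with the following properties, for any discount factors and any common record system.*

(a) *If the system is not durable, then $d(e_T,\mathcal C)$ fails to converge to zero in probability in some rational learning process.*

(b) *If the system is a window and $m(t)/\log\log t$ does not tend to infinity, then $\limsup_T d(e_T,\mathcal C)>0$ almost surely in some rational learning process.*

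(c) *If the erasure dates do not have density zero, then (1) fails in some rational learning process.*

*In each case the process has a grain of truth.*

COROLLARY: *Fix a common window and two discount factors. Each conclusion below holds for all rational learning processes in all two-player games if and only if the condition beside it holds.*

| Conclusion | Condition |
|---|---|
| Frequencies approach correlated equilibrium in probability | $m(t)\to\infty$ |
| Frequencies approach correlated equilibrium almost surely | $m(t)/\log\log t\to\infty$ |
| Play approaches Nash equilibrium in the sense of (1) | $m(t)/t\to1$ |

## 5. LEARNING WITHOUT MERGING

This section proves Theorem 1. We normalize payoffs to lie in $[0,1]$.

For $\alpha\ge0$, let $\mathcal C_i(\alpha)$ be the set of path distributions induced by those $\sigma$ under which no deviation rule gains player $i$ more than $\alpha$. The set of all $\sigma$ is compact in the weak topology. The induced path distribution, and the gain from each rule, are affine and continuous in $\sigma$. Hence $\mathcal C_i(\alpha)$ is convex and compact, and

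$$\bigcap_{\alpha>0}\mathcal C_i(\alpha)=\mathcal C_i(0).$$

The first lemma adapts the way Kalai and Lehrer combine different players' conjectures off the path.

LEMMA 1: $\mathcal C=\bigcap_i\mathcal C_i(0)$.

PROOF: One inclusion is immediate. For the other, let $\sigma^i$ witness $P\in\mathcal C_i(0)$. Draw $z$ from $P$. For each $i$, draw a profile $s^i$ from $\sigma^i$ conditioned on its path being $z$.

Define a profile $s$ as follows. It follows $z$ until someone departs from $z$. If the first departure is by player $i$ alone, it agrees with $s^i$ from then on. Otherwise it prescribes a fixed action profile.

Any deviation rule of $i$ produces the same path under $s$ as under $s^i$. The distribution of $s$ is therefore a correlated equilibrium that induces $P$. *Q.E.D.*

LEMMA 2: *Let $b\le t$ and $L\ge1$. Suppose that at each date $t'\in[t,t+L)$ the record of player $i$ contains all dates in $[b,t')$. Let $B$ be an event determined by $z_b,\dots,z_{t-1}$, with $\nu_i(B)>0$. Then the distribution of $\theta^tz$ under $\nu_i(\cdot\mid B)$ belongs to $\mathcal C_i(\lambda_i^L)$.*

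PROOF: Draw a history $h$ of length $t$ from $\nu_i(\cdot\mid B)$. Then, independently for each $h'\in H$, draw $s(h')$ from $f_i(hh')\times g^i(hh')$. The distribution $\sigma$ of $s$ induces the conditional distribution in question.

Given a deviation rule $\delta$, define $f_i'$ as follows. On the event $B$, at dates $t,\dots,t+L-1$, it draws an action $a_i$ according to $f_i$ and plays $\delta(h',a_i)$, where $h'$ is the play since date $t$. Everywhere else it equals $f_i$. By hypothesis, $B$ and $h'$ can be read from the record at those dates. So $f_i'$ is admissible.

The gain of $f_i'$ in the expectation of $U_i(\theta^tz)$ equals $\nu_i(B)$ times the gain under $\sigma$ from using $\delta$ for $L$ periods only. By Definition 1(ii), this is at most zero. Continuing to use $\delta$ afterwards adds at most $\lambda_i^L$. *Q.E.D.*

An *$L$-test for player $i$* is a function $\psi$ of the first $L$ coordinates of a path such that $|\psi|\le1$ and $\int\psi\,dQ\le0$ for all $Q\in\mathcal C_i(\lambda_i^L)$. An $L$-test is also an $L'$-test for every $L'\ge L$.

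Given $i$ and $L$, call a block of dates $[b,b+N)$ *intact* if at each date $t\in[b,b+N+L)$ the record of player $i$ contains $[b,t)$.

LEMMA 3: *Let $\psi$ be an $L$-test for player $i$, let $N$ be a positive multiple of $L$, and let $0<\eta<1$. Suppose that disjoint intact blocks of length $N$ inside $[0,T)$ cover at least $(1-\eta)T$ dates. Then*

$$\nu_i\Big(\int\psi\,de_T>2\eta\Big)\le\exp\Big(-\frac{\eta^2N}{2L}\Big).$$

PROOF: Put $Y_t=\psi(\theta^tz)$ and $k=N/L$. In an intact block starting at $b$, Lemma 2 gives

$$E_{\nu_i}[Y_t\mid z_b,\dots,z_{t-1}]\le0 .$$

Split the block into its $L$ residue classes modulo $L$. Within a class, all terms that precede $Y_t$ are determined by $z_b,\dots,z_{t-1}$. Hoeffding's lemma states that $Ee^{\eta Y}\le e^{\eta^2/2}$ whenever $|Y|\le1$ and $EY\le0$. Applying it successively to the $k$ terms of a class, we find that their average $\bar Y$ satisfies

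$$E_{\nu_i}\,e^{\eta k\bar Y}\le e^{\eta^2k/2}. \tag{2}$$

By convexity of the exponential, (2) also holds for the average of $Y_t$ over all classes of all the given blocks. This step needs no independence between blocks. By Markov's inequality, that average exceeds $\eta$ with probability at most $e^{-\eta^2k/2}$. The uncovered dates contribute at most $\eta$ to $\int\psi\,de_T$. *Q.E.D.*

PROOF OF THEOREM 1: Fix $\varepsilon>0$. Suppose $d(P,\mathcal C)\ge\varepsilon$. By Lemma 1, $P\notin\mathcal C_i(\lambda_i^L)$ for some $i$ and $L$. Some continuous function strictly separates $P$ from this compact convex set. Approximating it uniformly by a function of finitely many coordinates, and normalizing, we obtain a test $\psi$ with $\int\psi\,dP>0$.

The set of such $P$ is compact. Hence there are $L$, $\eta\in(0,1)$, and finitely many $L$-tests such that

$$d(P,\mathcal C)\ge\varepsilon\ \text{ implies }\ \int\psi\,dP>3\eta\ \text{ for one of the tests.} \tag{3}$$

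These choices depend only on $\varepsilon$, the game and the discount factors. Fix one of the tests, $\psi$, and let $i$ be its player.

(a) Fix a multiple $N$ of $L$, and cut time into consecutive blocks of length $N$. A block starting at $b$ is intact if all dates in $[b,b+N+L)$ have lifetime at least $N+L$. By durability, the other blocks have density zero. So Lemma 3 applies for all large $T$. Since $N$ is arbitrary, $\nu_i(\int\psi\,de_T>2\eta)\to0$. Absolute continuity gives the same limit under $\mu$, and (3) completes the proof.

(b) For large $T$, let $N$ be the largest multiple of $L$ not exceeding

$$\min\{m_i(\lfloor\eta T/2\rfloor)-L,\ \sqrt T\}.$$

Every block of length $N$ that starts after $\eta T/2$ is intact, so Lemma 3 applies. As $N/\log\log T\to\infty$, its bound is eventually below $(\log T)^{-2}$. This is summable along $T_j=\lceil(1+\eta/3)^j\rceil$.

By the Borel–Cantelli lemma, $\nu_i$-almost surely $\int\psi\,de_{T_j}\le2\eta$ for all large $j$. For $T_j\le T\le T_{j+1}$, the average differs from its value at $T_j$ by at most $2(T_{j+1}-T_j)/T_j$, which is eventually below $\eta$. Thus $\int\psi\,de_T\le3\eta$ for all large $T$. This holds $\nu_i$-almost surely, and so $\mu$-almost surely. Apply (3) along a sequence $\varepsilon\downarrow0$.

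(c) If $m\ge2L$, let $N$ be the largest multiple of $L$ not exceeding $m-L$. Then $N\ge m-2L$, and all sufficiently late blocks are intact. Apply Lemma 3, use $\mu\le\nu_i/w$, and sum over the tests. The case $m<2L$ is absorbed in the constant $A$. *Q.E.D.*

## 6. AN UNDETECTABLE GRAIN OF TRUTH

This section proves Theorem 2. The first step shows that the truth can be inserted into a prior without changing any forecast, provided that no single record is strong evidence for it.

Fix a common record system, an admissible profile $f$, and a player $i$. A *forecast rule* $\kappa$ assigns a distribution $\kappa_t(\cdot\mid r)$ on $\Sigma_{-i}$ to each date and record. Let $\rho$ be the path distribution induced by $(f_i,\kappa)$. Write $f_{-i,t}(\cdot\mid r)$ for the true distribution of the opponents' actions.

LEMMA 4: *Let $0<w<1$. Suppose that for all $t$, $r$ and $a_{-i}$,*

$$\rho(r_t=r)\,\kappa_t(a_{-i}\mid r)\ \ge\ w\,\mu(r_t=r)\,f_{-i,t}(a_{-i}\mid r). \tag{4}$$

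*Then there is a prior that gives probability at least $w$ to $f_{-i}$ and under which, when $i$ uses $f_i$, each pair $(r_t,z_t)$ has the same distribution as under $\rho$.*

PROOF: Let $\kappa'_t(a_{-i}\mid r)$ be the left side of (4) minus the right side, divided by $\rho(r_t=r)-w\mu(r_t=r)$. If this denominator vanishes, then so do all the numerators, and we choose $\kappa_t'(\cdot\mid r)$ arbitrarily. Let $\rho'$ be induced by $(f_i,\kappa')$.

We claim that $(1-w)\rho'=\rho-w\mu$ on the events determined by $r_t$. This is trivial at $t=0$. If it holds at $t$, multiplying by $\kappa_t'$ and by player $i$'s own action probabilities gives the same identity for $(r_t,z_t)$. The record $r_{t+1}$ is a function of this pair, so the claim follows by induction.

The required prior gives probability $w$ to $f_{-i}$ and $1-w$ to $\kappa'$. *Q.E.D.*

PROOF OF THEOREM 2:

*Step 1: Degenerate cases.* Suppose every profile in the support of $\pi$ is a pure Nash equilibrium. The players can then follow a deterministic sequence with frequencies $\pi$, holding correct beliefs. This covers point masses.

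It also covers the case in which no player has two best replies to any forecast of full support. In that case each player's best reply is locally constant on the connected set of such forecasts, and hence constant. By continuity, this action is a best reply to every forecast. Switching to it never loses, and under $\pi$ it gains nothing on average. So it gains nothing at any profile in the support of $\pi$, and each such profile is a Nash equilibrium.

We may therefore assume that player 1 has two best replies $a'$ and $a''$ to a forecast $q$ of full support, and that $\pi$ has support $\{c^1,\dots,c^{J+1}\}$ with $J\ge1$. Put

$$p_j=\frac{\pi(c^j)}{\pi(c^j)+\dots+\pi(c^{J+1})},\qquad j=1,\dots,J.$$

Fix also a Nash equilibrium $x$ of the stage game.

*Step 2: Threads.* We partition the dates into *threads*. A date $t$ with $m(t+1)>m(t)$ starts a new thread. Any other date $t$ joins the thread of its *parent* $t-m(t)$, which is the date about to be erased. Each thread is infinite, since $t-m(t)\to\infty$. The window $M_t$ contains exactly the most recent date of each thread started before $t$.

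The first $J$ threads are *lottery threads*. Let $\tau_0$ be the date at which the last of them starts. The others are *ordinary threads*, numbered $k=1,2,\dots$ in order of their starting dates. Define $\tau_k$ to be the first date $t$ in ordinary thread $k$ with $t-m(t)>\tau_{k-1}$.

*Step 3: Strategies and forecasts.* There are four kinds of date.

- *A date in lottery thread $j$.* Player 1 plays $a'$ with probability $p_j$, and $a''$ otherwise. He forecasts $q$. The others play a fixed Nash equilibrium of the game among themselves that results from his mixture, and forecast correctly.
- *A date in ordinary thread $k$ before $\tau_k$.* The players play $x$ and forecast correctly.
- *The date $\tau_k$.* The record contains one action of player 1 from each lottery thread. Let $X_k=c^j$, where $j$ is the first lottery thread showing $a'$, or $j=J+1$ if there is none. Player $i$ plays his component $a_i$ of $X_k$ and forecasts $\pi(\cdot\mid a_i)$.
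- *A date in ordinary thread $k$ after $\tau_k$.* Player $i$ repeats his own action $a_i$ from the parent date and forecasts $\pi(\cdot\mid a_i)$.

In the last case, an action $a_i$ with $\pi$-probability zero cannot arise when $i$ follows this strategy, and the forecast after it may be arbitrary.

This defines an admissible profile $f$ and forecast rules $\kappa^i$. Let $\rho_i$ be induced by $(f_i,\kappa^i)$. At every record that is possible under $\rho_i$, player $i$ best replies to his forecast. For the last two kinds of date, this is because $\pi$ is a correlated equilibrium.

*Step 4: Verification of (4).* The lottery actions of player 1 are independent, with the same probabilities under $\mu$ and under every $\rho_i$. The variable $X_k$ uses only lottery dates strictly between $\tau_{k-1}$ and $\tau_k$. Hence $X_1,X_2,\dots$ are independent with distribution $\pi$ under all these measures.

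Under $\mu$, thread $k$ shows $X_k$ from date $\tau_k$ on. Under $\rho_i$, it shows player $i$'s component $a_i$ of $X_k$, together with a fresh draw from $\pi(\cdot\mid a_i)$ at each date. Under both measures, any single such date has distribution $\pi$.

Let $\gamma\in(0,1)$ be the smallest positive product of a player's own action probability and his forecast probability in Step 3, omitting the arbitrary forecasts. It depends only on the game and $\pi$. After any history of positive $\mu$-probability, every profile that can truly occur has conditional $\rho_i$-probability at least $\gamma$.

Fix $t$, and let $k$ be the largest positive index with $\tau_k<t$, if there is one. Split the record $r_t$ into two parts. The *special part* consists of its lottery dates and its date in thread $k$. The *plain part* consists of the rest.

For $k'<k$, the lottery dates used by $X_{k'}$ precede $\tau_{k-1}$, so they have left the record. It follows that under both $\mu$ and $\rho_i$, the entries of the plain part are independent of each other and of the special part. Each has distribution $x$ or $\pi$, the same under both measures.

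Now take a value of the special part that has positive $\mu$-probability, and a $\mu$-possible history that produces it. Under $\rho_i$, this value is produced whenever the following agree with that history:

- the profiles at the recorded lottery dates, of which there are at most $J$;
- the profiles at the $J$ lottery dates used by $X_k$;
- the opponents' draw at the recorded date of thread $k$.

Its $\rho_i$-probability is therefore at least $\gamma^{2J+1}$. Hence $\rho_i(r_t=r)\ge\gamma^{2J+1}\mu(r_t=r)$ for all $r$, and (4) holds with $w=\gamma^{2J+2}$.

Give each player the prior of Lemma 4. His forecast given the record is then $\kappa^i$, so $f_i$ is myopically optimal. We have a rational learning process with the required weight on the true strategies.

*Step 5: Frequencies.* Call a date *idle* if it lies in an ordinary thread $k'$ and precedes $\tau_{k'}$. Let $t<T$ be idle. Then $\tau_{k-1}<t<\tau_k$ for some $k\le k'\le m(T)$.

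Thread $k$ has started by date $t$, so it has a date $s\in M_t\cup\{t\}$. Since $s<\tau_k$, we have $s-m(s)\le\tau_{k-1}$. Therefore

$$t\le s+m(t)\le\tau_{k-1}+2m(T).$$

It follows that there are at most $2m(T)^2=o(T)$ idle dates before $T$.

Replace the profile at each idle date of thread $k$ by $X_k$. This does not affect limiting frequencies. On the modified path, a late window $M_t$ shows $J$ lottery profiles and each of $X_1,\dots,X_{m(t)-J}$ once. By the strong law of large numbers, the empirical distribution over $M_t$ converges to $\pi$ almost surely.

Finally, fix $t_1\ge1$. Iterating $t\mapsto t-m(t)$ from $T$ partitions $[0,T)$ into windows $M_t$ with $t\ge t_1$ and fewer than $t_1$ remaining dates. Hence the empirical distribution over $[0,T)$ also converges to $\pi$. *Q.E.D.*

## 7. RARE ERASURES

PROOF OF THEOREM 3: Normalize payoffs to $[0,1]$ and fix $\varepsilon>0$. We begin with a compactness argument of the kind used by Kalai and Lehrer (1993b).

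There is $L$ such that the outcome of a profile $f'$ lies within $\varepsilon$ of $\mathcal S$ whenever there are beliefs $\bar g^i$ satisfying, for every $i$:

(A) $f_i'$ is a $\lambda_i^L$-best response to $\bar g^i$;

(B) the $L$-period distributions induced by $f'$ and by $(f'_i,\bar g^i)$ differ by at most $1/L$ in $\|\cdot\|_1$.

If not, take a counterexample for each $L$, and a subsequence along which all strategies and beliefs converge at every history. Outcomes and discounted payoffs are continuous. So the limit satisfies Definition 3, while its outcome is at distance at least $\varepsilon$ from $\mathcal S$. This is a contradiction.

Fix such an $L$. Call $t$ *calm* if $[t,t+L)$ contains no erasure date. Calm dates have density one.

Let $t$ be calm, and let $r$ be a record at $t$ with positive $\mu$-probability. It has positive $\nu_i$-probability as well. The continuation profile $f'$ depends on $h_t$ only through $r$. Let $\bar g^i$ be the mixture of the continuations of $g^i$ after the various histories $h_t$, with weights $\nu_i(h_t\mid r)$.

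On the event $r_t=r$, player $i$ can admissibly follow any continuation strategy for $L$ periods, because nothing is erased during that time. Definition 1(ii) therefore gives (A).

It remains to show that (B) usually holds. Let $\Delta_t^i$ be the distance that appears in (B). Let $\phi=d\mu/d\nu_i$ and $\phi_t=E_{\nu_i}[\phi\mid r_t]$. For calm $t$ we have $r_{t+L}=(r_t,y)$, where $y=(z_t,\dots,z_{t+L-1})$. Hence

$$E_\mu\Delta^i_t=\sum_{r,y}\big|\mu(r,y)-\mu(r)\,\nu_i(y\mid r)\big|=E_{\nu_i}|\phi_{t+L}-\phi_t|.$$

For $K>0$, put $\chi_t=E_{\nu_i}[\min(\phi,K)\mid r_t]$ and $v_t=E_{\nu_i}\chi_t^2\in[0,K^2]$. For calm $t$, orthogonality of conditional expectations gives $E_{\nu_i}(\chi_{t+L}-\chi_t)^2=v_{t+L}-v_t$. Thus

$$E_\mu\Delta_t^i\le2E_{\nu_i}(\phi-K)^++\sqrt{v_{t+L}-v_t}. \tag{5}$$

The sum of $v_{t+L}-v_t$ over all $t<T$ is at most $LK^2$, and each term is at least $-K^2$. Its sum over the calm dates $t<T$ is therefore $o(T)$.

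Average (5) over the calm dates, apply the Cauchy–Schwarz inequality, and let first $T$ and then $K$ tend to infinity. The average of $E_\mu\Delta_t^i$ tends to zero. By Markov's inequality, so does the expected fraction of calm dates at which (B) fails for some player. Since $d$ is bounded and $\varepsilon$ is arbitrary, (1) follows. *Q.E.D.*

## 8. THE NECESSITY OF THE CONDITIONS

A patient player might use his own actions as notes, in order to carry evidence past an erasure. The next lemma shows that this does not pay when the grain of truth is small.

Suppose that the opponents of player 1 have constant payoffs and correct beliefs, and use admissible strategies that ignore his actions. Let $f_1$ be a pure admissible strategy. A *rival theory* is another distribution of the opponents' action sequence, also independent of what player 1 does. Let $\xi$ be the path distribution that it induces together with $f_1$.

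LEMMA 5: *Assume that:*

(i) *after every history of positive $\xi$-probability, the action prescribed by $f_1$ has an expected stage payoff under the rival theory at least $1/2$ above that of any other action;*

(ii) *for some constant $C$, $\mu(r_t=r)\le C\,\xi(r_t=r)$ for all $t$ and $r$.*

*Let player 1 give probability $w$ to the true strategies and $1-w$ to the rival theory. For all small enough $w>0$, this is a rational learning process with a grain of truth.*

PROOF: Only the optimality of $f_1$ needs proof. Write $\lambda=\lambda_1$, and let $R=\max u_1-\min u_1$. Let $f_1'$ be admissible and agree with $f_1$ before date $t_0$. Let $\beta_t(r)$ be the probability that $f_1'$ departs from $f_1$ at date $t$ and record $r$. Put

$$p_t=E_\xi\,\beta_t(r_t),\qquad S=\sum_{t\ge t_0}\lambda^{t-t_0}p_t .$$

The date $\tau$ of the first departure can be generated as follows. Run $f_1$ throughout, mark each date $t$ independently with probability $\beta_t(r_t)$, and take the first mark. Under the truth, (ii) gives $\Pr(\tau=t)\le Cp_t$. Under the rival theory, $\Pr(\tau\le t)\ge p_t$. So $E\lambda^{\tau-t_0}\le CS$ under the truth, while under the rival theory

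$$E\lambda^{\tau-t_0}=(1-\lambda)\sum_{t\ge t_0}\lambda^{t-t_0}\Pr(\tau\le t)\ge(1-\lambda)S.$$

Under the truth, $f_1'$ gains at most $RCS$ in the expectation of $U_1(\theta^{t_0}z)$. Under the rival theory the opponents do not react. By (i), $f_1'$ then gains nothing in expectation at any date, and it loses at least $1/2$ at date $\tau$. Its total loss is at least $(1-\lambda)^2S/2$.

Hence $f_1$ is optimal as soon as $wRC\le(1-w)(1-\lambda)^2/2$. *Q.E.D.*

In Example 2.3, condition (ii) holds with $C=1$. At dates when the window grows, the prescribed bet yields $3/2$ and both alternatives yield 0. At the other dates, each bet yields $-1/2$ under the rival theory. So (i) holds too.

PROOF OF THEOREM 4: Player 2 chooses 0 or 1 and always receives zero. Player 1 either passes and receives 0, or bets. A bet pays 1 against action 1 and $-3$ against action 0. Betting beats passing by $1/2$ when action 1 has probability $7/8$. Passing beats betting by at least 1 when that probability is at most $1/2$.

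Every $P\in\mathcal C$ has $\int U_1\,dP\ge0$, since player 1 can always pass. The function $U_1$ is continuous, and $\int U_1\,de_T$ differs from the average stage payoff over $[0,T)$ by $o(1)$. For parts (a) and (b), it is therefore enough to make that average negative and bounded away from zero along a subsequence.

(a) For some $L$, the set $B=\{s:\ell(s)<L\}$ has positive upper density. In truth, player 2 always plays 0. Under the rival theory she plays 0 outside $B$, and plays 1 with probability $7/8$, independently, at the dates of $B$. Player 1 bets exactly on $B$.

A record contains fewer than $L$ dates of $B$, so Lemma 5 applies with $C=8^L$. The true path is deterministic, and player 1 loses 3 at every date of $B$.

(b) If $m$ is bounded, use the process of part (a). Assume then that $m(t)\to\infty$. Since $m$ is nondecreasing and $\liminf m(t)/\log\log t<\infty$, there is an integer $D\ge2$ such that

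$$m(2^{2K+1})\le\frac D4\log_2K \tag{6}$$

for infinitely many integers $K$. Choose such integers $K_1,K_2,\dots$ with $K_{j+1}\ge2K_j$. Take $K_1$ so large that $m(2^{K_1})\ge D$, and that the right side of (6) is below $2^{2K}$ for all $K\ge K_1$.

Call the multiples of $D$ *flag dates*, and call $[2^k,2^{k+1})$ *epoch $k$*. The epochs with $K_j\le k<2K_j$ are *active* independently, each with probability $1/K_j$. No other epoch is active.

Player 2 plays 1 at the flag dates of active epochs, and 0 at all other dates. This is admissible: she randomizes at the first flag date of an epoch, and copies the preceding flag at its later flag dates. Player 1 bets exactly when the preceding date was a flag date at which she played 1.

The rival theory is an equal mixture of two hypotheses. Under the first, player 2 always plays 0. Under the second:

- she tosses a fair coin at each flag date;
- immediately after a flag showing 1, she plays 1 with probability $7/8$;
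- in all other cases she plays 0.

A flag showing 1 excludes the first hypothesis. So condition (i) of Lemma 5 holds.

To check condition (ii), let $r$ be a record at date $t$ with positive $\mu$-probability. If it shows only passes and zeros, then $\xi(r_t=r)\ge1/2$.

Otherwise $r$ reveals that a particular epoch $k\in[K,2K)$ was active, where $K$ is one of the $K_j$. Then $\mu(r_t=r)\le1/K$. Moreover,

$$t-m(t)\le2^{2K}<2^{2K+1}-m(2^{2K+1}).$$

So $t<2^{2K+1}$, and (6) bounds $m(t)$.

Cut time into segments of length $D$, each beginning at a flag date. Under the second hypothesis the segments are independent, and each pattern that can truly occur in a segment has probability at least $1/16$. The window meets at most $m(t)/D+2$ segments. Therefore

$$\xi(r_t=r)\ge\tfrac12\,16^{-m(t)/D-2}\ge\frac1{512K}.$$

Lemma 5 applies with $C=512$.

The activation probabilities have an infinite sum, so almost surely infinitely many epochs are active. Player 1 loses every bet that he makes. At the end of each sufficiently late active epoch, his average payoff is at most $-1/D$.

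(c) At a date that is not an erasure date, player 2 tosses a fair coin. At an erasure date $t$, she copies her action from the earliest date in $M_t\setminus M_{t+1}$. If that set is empty, then $t$ itself will not be recorded, and she plays 1.

By induction, her recorded actions are always independent fair coins. Let the rival theory say that all her actions are independent fair coins, and let player 1 always pass. Lemma 5 applies with $C=1$.

Let $\mathcal D$ be the compact set of path distributions under which player 1 always passes and player 2 surely begins with 1. No member of $\mathcal D$ is a Nash outcome, because player 1 gains by betting once and then passing. The set $\mathcal S$ of Nash outcomes is compact, so the two sets are a positive distance apart. At each erasure date, $\mu^t\in\mathcal D$ with probability at least $1/2$. Hence (1) fails. *Q.E.D.*

## 9. REMARKS

### 9.1. *Other Forms of Memory*

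The proof of Theorem 1 uses only a player's ability to read recent play. The theorem therefore remains true if, besides his record, he is shown any prescribed function of the history, such as totals or samples of older periods.

### 9.2. *The Form of the Conclusions*

Kalai and Lehrer obtain approximate equilibrium at all sufficiently late dates. Theorem 3 obtains it at almost all dates, and this weakening is unavoidable. Whenever there are infinitely many erasure dates, the process in Theorem 4(c) is far from Nash equilibrium at each of them with probability at least $1/2$.

Theorem 1 must likewise concern frequencies. In Example 2.1, play given the record is pure, and the profile $YY$ is not an equilibrium in any sense.

### 9.3. *What Is Not Settled*

Theorem 2 identifies the attainable limits only for myopic players and for windows with $m(t)=o(\sqrt t)$. Example 2.3 shows that, with three players and beliefs that allow correlation, payoffs outside the convex hull of Nash payoffs can arise for every discount factor and every window with $m(t)=o(t)$. We do not determine the exact set of limits for patient players, or for these longer windows. With three or more players, we also do not know whether the priors in Theorem 2 can always be taken to be independent across opponents.
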